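# Simplifying the Descent Proof for Deterministic BREAD-SGD via Gradient Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

BREAD is a memory efficient method for finetuning large language models. Its SGD variant applies $K$ Adam steps to one block of parameters while other blocks take plain gradient steps. The main theorem of Luo et al. asserts that, with deterministic gradients and small step sizes, every step gives sufficient descent. We give a short, self-contained proof of this property for $L$-smooth objectives whose derivatives are bounded along the trajectory. The proof consists of one lemma and one completed square, and it allows all momentum parameters in $[0,1)$. The original statement needs one correction: its step size rule uses only the largest blockwise smoothness constant $\bar L$, and a convex quadratic shows that this is insufficient. Our theorem covers the whole original rule with $L$ in place of $\bar L$, and it admits step sizes of order $1/K$ rather than $1/K^2$.

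## 1 Introduction

Storing the states of Adam [3] accounts for much of the memory needed to finetune a large language model. Block coordinate descent (BCD) lowers this cost by keeping states for one block at a time, as in BAdam [2]. Luo et al. [1] introduced BREAD, which also moves the inactive blocks by inexpensive updates. Their main theorem (Theorem 4.2, formalized as Theorem D.5) says that the deterministic SGD variant is a descent method.

The difficulty is that momentum contains old gradients and can point uphill. The closest analyses handle this in two ways (see Section A for more related works):

- The proof in [1] expands the momentum error and the drift of the iterates into nested geometric sums. It imports a preconditioner bound, an error bound and its closing argument from [2].
- Analyses of full Adam charge the momentum error to earlier progress, through a Lyapunov function [4] or a summation over time [5, Theorem 3]. This gives a rate, but does not show that each step decreases the objective.

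We compare the momentum error directly with the *current step*. The total variation of the gradients since the last reset bounds the momentum error. It also bounds the amount by which an earlier step can exceed the current one. Smoothness in turn bounds the variation by the earlier steps, which leaves one linear inequality to solve. Our contributions are the following.

- **A Short Proof:** We prove per-step descent of deterministic BREAD-SGD under the smoothness and bounded derivative assumptions of [1] and a single step size condition involving $L$. The only outside fact used is the quadratic upper bound for smooth functions.
- **A Necessary Correction:** We show that the theorem of [1] can fail as printed when $\bar L$ is much smaller than $L$. We prove it with $L$ in place of $\bar L$, and also as printed for an explicit range of $L/\bar L$.
- **Larger Step Sizes:** Our condition does not involve the gradient bound and scales as $1/K$. For objectives bounded below, this improves the bound on the average squared gradient norm over $T$ block-epochs from $\mathcal O(K/T)$ to $\mathcal O(1/T)$.

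## 2 Preliminaries on BREAD

**Objective and notation.** We minimize $H:\mathbb R^d\to\mathbb R$, whose variable is split into $D$ blocks. The derivative in block $j$ is $\nabla_jH$. The gradient $\nabla H$ is $L$-Lipschitz, each $\nabla_jH$ is $L_j$-Lipschitz in its own block, and $\bar L=\max_jL_j$. The constant $G$ bounds the block derivatives along the trajectory. The norm $\|\cdot\|$ is Euclidean. Products, quotients, square roots, absolute values and inequalities of vectors are taken coordinatewise.

**BREAD-SGD.** We recall [1, Algorithm 2] with deterministic gradients. Fix $\alpha,\beta,\lambda>0$, $\beta_1,\beta_2\in[0,1)$ and an integer $K\ge1$. Block-epoch $t$ starts at $W^t$ and consists of $D$ sub-problems, one for each block. A sub-problem has an active block $i$ and a set $J\subseteq[D]\setminus\{i\}$ of expansion blocks. The choice $J=[D]\setminus\{i\}$ is called *full backward*, and $J=\emptyset$ gives BAdam.

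Write $x_1,\dots,x_{K+1}$ for the iterates of one sub-problem. Starting from $m_0=v_0=0$, step $k$ computes

$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)\nabla_iH(x_k), &\qquad \hat m_k&=m_k/(1-\beta_1^k),\\
v_k&=\beta_2v_{k-1}+(1-\beta_2)(\nabla_iH(x_k))^2, & \hat v_k&=v_k/(1-\beta_2^k).
\end{aligned}
$$

It then subtracts $\alpha\hat m_k/(\sqrt{\hat v_k}+\lambda)$ from block $i$ and $\beta\nabla_jH(x_k)$ from each block $j\in J$. The other blocks stay fixed.

For $b\in[0,1)$, the weights $(1-b)b^{k-l}/(1-b^k)$, $1\le l\le k$, sum to one. Hence $\hat m_k$ is a convex combination of $\nabla_iH(x_1),\dots,\nabla_iH(x_k)$, and $\hat v_k$ is a convex combination of their squares. We use nothing else about the moments.

**The theorem of Luo et al.** The step size rule in [1, Theorem D.5] is

$$
\beta=\frac{2\alpha}{G},\qquad
\alpha\le\min\left\{\frac{\lambda}{2\bar LK^2},\ \frac{\lambda^2}{24\bar LKG},\ \frac{G}{4\bar LK},\ \sqrt{\frac{6G^2}{16\bar LK}}\right\}. \tag{1}
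$$

The asserted conclusion, in the full backward form of [1, Theorem 4.2], is

$$
H(x_{k+1})-H(x_k)\le-c_1\alpha\|\nabla_iH(x_k)\|^2-c_2\beta\sum_{j\ne i}\|\nabla_jH(x_k)\|^2 \tag{2}
$$

with unspecified positive constants $c_1,c_2$. From it, [1] deduces the rate $\mathcal O(K/T)$ and the iteration complexity $\mathcal O(\varepsilon^{-2})$.

## 3 Limitation of Blockwise Step Sizes

The constant $\bar L$ describes the curvature of $H$ when a single block moves. BREAD moves several blocks at once, and $\bar L$ does not control their interaction.

**Proposition 3.1.** *(Rule (1) may not give descent) There is a nonnegative convex quadratic $H$ and a run of deterministic, full backward BREAD-SGD that satisfies the assumptions of [1] and rule (1), along which $H$ is constant and $\|\nabla H\|$ is a positive constant.*

The proof is in Section B.3. In [1], the discrepancy arises between display (13), which has $L$, and display (18), which has $L_j$. Any valid version of the theorem must account for the interaction between blocks. The direct repair is to take $L_j=L$ for all $j$, which is always an admissible choice of blockwise constants.

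## 4 The Variation Argument and Its Consequences

### 4.1 Motivation: Earlier Steps Are Controlled by the Current Step

Suppose that one coordinate of the gradient has stayed in an interval of length $w$ since the last reset. Then $|\hat m_l|$ and $\sqrt{\hat v_l}$ have stayed in a common interval of length $w$. Consequently, the magnitudes of the Adam steps in this coordinate differ by at most $2\alpha w/\lambda$, however large the gradient is. For plain gradient steps the bound is $\beta w$. This leads to the condition

$$
\eta:=\max\left\{\frac{2\alpha}{\lambda},\ \beta\right\}\le\frac{1}{(2K-1)L}. \tag{3}
$$

### 4.2 Analysis of BREAD

**Convergence analysis.** The formal statement and the complete proof of the following result are in Section B.1.

**Theorem 4.1.** *(informal) Suppose that $H$ is $L$-smooth, its block derivatives are bounded by $G$ along the trajectory, and (3) holds. For any choice of $J$, each step of deterministic BREAD-SGD satisfies*

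$$
H(x_{k+1})-H(x_k)\le-\frac{\alpha}{2(G+\lambda)}\|\nabla_iH(x_k)\|^2-\frac\beta2\sum_{j\in J}\|\nabla_jH(x_k)\|^2. \tag{4}
$$

**Recovering the original theorem.** For full backward, (4) is (2) with explicit constants. Rule (1) implies (3) in each of the following cases.

- *$L\le\bar L$, in particular when $\bar L$ is replaced by $L$.* The first entry of (1) gives $2\alpha/\lambda\le1/(LK^2)$, and $K^2\ge2K-1$. The third entry gives $\beta\le1/(2LK)$. The other two entries are not needed.
- *$\lambda\le G$ and $L\le(6G/\lambda)\bar L$.* Here $\eta=2\alpha/\lambda$, and the second entry gives $2K\eta L\le\lambda L/(6G\bar L)\le1$.

For example, if $\lambda=10^{-8}$ and $G\ge1$, the theorem holds as printed whenever $L\le6\cdot10^8\,\bar L$.

**Iteration complexity.** Suppose also that $\Delta_0:=H(W^0)-\inf H$ is finite, and put

$$
\gamma:=\min\{\alpha/(G+\lambda),\ \beta\}.
$$

For full backward, the right side of (4) is at most $-\frac\gamma2\|\nabla H(x_k)\|^2$. By summation, one of the first $N$ iterates has $\|\nabla H\|^2\le2\Delta_0/(\gamma N)$. Thus $\mathcal O(\varepsilon^{-2})$ steps suffice to reach $\|\nabla H\|\le\varepsilon$. Section B.2 gives the block-epoch form, for arbitrary $J$.

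## 5 Conclusion and Discussions on Limitations

For smooth objectives and step sizes satisfying (3), the current step of deterministic BREAD-SGD controls all the gradient variation since the last reset. Descent follows from this by completing a square.

**Limitations.** Like the formal theorem of [1], ours treats deterministic gradients and SGD expansion. It does not cover stochastic gradients or LoRA expansion. The admissible $\alpha$ is proportional to $\lambda$, so the guarantee remains conservative for small $\lambda$. We do not determine the exact ratio $L/\bar L$ at which rule (1) ceases to suffice.

## A More Related Works

**Block coordinate methods.** BAdam [2] proves descent over a block-epoch in the deterministic setting, and [1] builds on that analysis. The device of bounding a drift by a small multiple of itself appears in [1, (15)]. We apply it to a different quantity, the coordinatewise variation of the gradient, and measure that quantity against the current step instead of the gradient. FRUGAL [6] analyzes a related hybrid of momentum SGD and plain SGD. The squared sum used for Proposition 3.1 is a standard example of the gap between global and coordinatewise smoothness; compare [8, Example 1].

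**Deterministic Adam.** The view of the corrected moments as convex combinations, and the use of the norm weighted by the adaptive step sizes, can be found in [4, Section 5.3]. That work also derives gradient bounds from bounds on the objective. Zhu and Huang bound the momentum error by past step lengths [5, Lemma 3]. The proof of their Theorem 2 obtains per-step descent from two extra assumptions, which together bound the momentum error by the current step. Lemma B.4 below proves a bound of that kind when the moments are reset every $K$ steps. It is also known that full-batch Adam with small steps approximates a smoothed sign descent [7]. Inequality (7) below is an elementary estimate in the same spirit.

## B Convergence Result and Additional Proofs

### B.1 Descent of BREAD

**Assumption B.1** (Smoothness)**.** $\|\nabla H(x)-\nabla H(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.

Integrating along a segment gives the usual bound $H(y)\le H(x)+\langle\nabla H(x),y-x\rangle+\frac L2\|y-x\|^2$.

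**Assumption B.2** (Bounded derivatives)**.** $\|\nabla_jH(x)\|\le G$ for every block $j$ and every iterate $x$.

**Theorem B.3** (Descent of BREAD)**.** *Run deterministic BREAD-SGD with any $\beta_1,\beta_2\in[0,1)$ and any expansion sets. Under Assumption B.1 and condition (3), no step increases $H$. If Assumption B.2 also holds, every step satisfies (4).*

Fix a sub-problem. Let $g_k$ and $d_k$ be the restrictions of $\nabla H(x_k)$ and $x_k-x_{k+1}$ to the blocks in $\{i\}\cup J$. Then $d_k=p_ku_k$, where

$$
(p_k,u_k)=
\begin{cases}
\big(\alpha/(\sqrt{\hat v_k}+\lambda),\ \hat m_k\big)&\text{on the active block},\\
(\beta,\ g_k)&\text{on the expansion blocks}.
\end{cases} \tag{5}
$$

Note that $0<p_k\le\eta$. The theorem rests on one lemma.

**Lemma B.4** (The current step controls the variation)**.** *Let Assumption B.1 and (3) hold. Fix $1\le k\le K$ and define the vector $w=\sum_{l=1}^{k-1}|g_{l+1}-g_l|$. Then*

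$$
|u_k-g_k|\le w\qquad\text{and}\qquad\eta\|w\|\le\left(1-\frac1K\right)\|d_k\|. \tag{6}
$$

*Proof.* Consider one coordinate. The numbers $g_1,\dots,g_k$ span an interval of length at most $w$. This interval contains their convex combinations $u_1,\dots,u_k$, which proves the first claim.

Let $\mu$ be the distance from $0$ to this interval. For $l\le k$, both $|g_l|$ and $|u_l|$ lie in $[\mu,\mu+w]$. In an active coordinate, so does the weighted root mean square $\sqrt{\hat v_l}$, and therefore

$$
|d_l|-|d_k|
\le\frac{\alpha(\mu+w)}{\mu+\lambda}-\frac{\alpha\mu}{\mu+w+\lambda}
=\frac{\alpha w}{\mu+\lambda}\left(1+\frac{\mu}{\mu+w+\lambda}\right)
\le\frac{2\alpha}{\lambda}\,w. \tag{7}
$$

In an expansion coordinate, $|d_l|-|d_k|\le\beta w$. Thus $|d_l|\le|d_k|+\eta w$ holds as a vector inequality. By smoothness and (3),

$$
\eta\|w\|\le\eta L\sum_{l=1}^{k-1}\|d_l\|\le\frac{K-1}{2K-1}\big(\|d_k\|+\eta\|w\|\big).
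$$

Rearranging gives $K\eta\|w\|\le(K-1)\|d_k\|$. $\square$

*Proof of Theorem B.3.* Write $\|y\|_{p_k}^2=\langle y,p_ky\rangle$. Since $p_k\le\eta$, we have $\|u_k\|_{p_k}^2\ge\|d_k\|^2/\eta$. By (6), we also have $\|u_k-g_k\|_{p_k}^2\le\eta\|w\|^2\le(1-1/K)^2\|d_k\|^2/\eta$. Finally, (3) gives $L\le1/(K\eta)$. Hence

$$
\begin{aligned}
2\big(H(x_{k+1})-H(x_k)\big)
&\le-2\langle g_k,p_ku_k\rangle+L\|d_k\|^2\\
&=-\|g_k\|_{p_k}^2-\|u_k\|_{p_k}^2+\|u_k-g_k\|_{p_k}^2+L\|d_k\|^2\\
&\le-\|g_k\|_{p_k}^2+\left[-1+\left(1-\frac1K\right)^2+\frac1K\right]\frac{\|d_k\|^2}{\eta}\\
&\le-\|g_k\|_{p_k}^2.
\end{aligned} \tag{8}
$$

So $H$ does not increase. Under Assumption B.2 we have $\sqrt{\hat v_k}\le G$, so $p_k\ge\alpha/(G+\lambda)$ on the active block. Since $p_k=\beta$ on the expansion blocks, (8) gives (4). $\square$

**Remark.** If $H$ is bounded below, Assumption B.2 follows from Assumption B.1 and (3). The quadratic upper bound at $y=x-\nabla H(x)/L$ gives $\|\nabla H(x)\|^2\le2L(H(x)-\inf H)$. Since $H$ never increases, one may take $G=\sqrt{2L\Delta_0}$.

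### B.2 Descent over a Block-Epoch

The following consequence is not needed for Theorem B.3. It gives the block-epoch form of the result in [1], and it also covers the efficient backward variant, in which $J$ contains only the deeper layers. The proof is the usual comparison with the starting point of a cycle in BCD.

**Corollary B.5.** *Let Assumptions B.1 and B.2 and condition (3) hold. Set $n=1$ for full backward and $n=D$ for arbitrary expansion sets. With $\gamma=\min\{\alpha/(G+\lambda),\beta\}$,*

$$
H(W^{t+1})-H(W^t)\le-\frac{\gamma K}{4+8n^2}\|\nabla H(W^t)\|^2. \tag{9}
$$

*If $H$ is bounded below, then*

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla H(W^t)\|^2\le\frac{(4+8n^2)\Delta_0}{\gamma KT}. \tag{10}
$$

With the other constants fixed, (10) is $\mathcal O(K/T)$ when $\alpha$ and $\beta$ are of order $K^{-2}$, as in [1]. It is $\mathcal O(1/T)$ when they are of order $K^{-1}$, as (3) allows.

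*Proof.* Consider a step that decreases $H$ by $\delta$. The vector $u_k-g_k$ is supported on the active block, where $p_k\le\eta/2$. So (6) gives $\|d_k\|\le\|p_kg_k\|+\frac12\|d_k\|$. Together with (8) and $\gamma\le p_k\le\eta$, this yields

$$
\|d_k\|^2\le4\eta\|g_k\|_{p_k}^2\le8\eta\delta,\qquad\|g_k\|^2\le2\delta/\gamma.
$$

Let $\Delta$ be the total decrease over the first $nK$ steps of block-epoch $t$. By Cauchy–Schwarz, every iterate $x$ in this stretch has $\|x-W^t\|^2\le8nK\eta\Delta$. At each of these steps, the restriction of $\nabla H(W^t)$ to the updated blocks therefore has squared norm at most $2\|g_k\|^2+16nKL^2\eta\Delta$.

Every block is updated at least $K$ times in the stretch. Summing over its steps, and using $K\eta L\le1$ and $\eta\ge2\gamma$, we obtain

$$
K\|\nabla H(W^t)\|^2\le\frac{4\Delta}{\gamma}+16n^2K^2L^2\eta\Delta\le\frac{(4+8n^2)\Delta}{\gamma}.
$$

The remaining steps of the block-epoch do not increase $H$, which proves (9). Summing over $t$ proves (10). $\square$

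### B.3 Proof of Proposition 3.1

Take $D=100$ scalar blocks, and let $H(W)=s^2/2$ with $s=\sum_{j=1}^{100}W_j$. Every block derivative equals $s$, so $\bar L=1$ and $L=100$. Choose

$$
K=1,\qquad\lambda=\frac12,\qquad G=1,\qquad\alpha=\frac2{199},\qquad\beta=\frac4{199}.
$$

The minimum in (1) equals $1/96>\alpha$, and $\beta=2\alpha/G$, so rule (1) holds.

Suppose that $|s|=1/2$. Since $K=1$, the corrected moments are $\hat m_1=s$ and $\hat v_1=s^2$. The active block therefore changes by $-\alpha s/(|s|+\lambda)=-\alpha s$. Each of the other 99 blocks changes by $-\beta s$. The new sum is

$$
(1-\alpha-99\beta)s=-s.
$$

Starting from $s=1/2$, we thus have $|s|=1/2\le G$ at every iterate, so Assumption B.2 holds. Yet $H=1/8$ and $\|\nabla H\|=5$ throughout. Both (2) and convergence to stationarity fail. $\square$
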